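# On the Comparison of Rates of Convergence for Hierarchical and Common Fixed Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare algorithms for nonexpansive mappings in a Hilbert space, problem by problem and without error bounds. For hierarchical problems with parameters $\alpha_n=n^{-\xi}$, $\beta_n=n^{-\gamma}$, $\xi+\gamma\le1$, the two-step algorithm and the Maingé–Moudafi algorithm are asymptotically equivalent if $\xi<3\gamma$ and one of them is bounded. The threshold and the error estimate are sharp. For common fixed point problems we consider methods satisfying an energy inequality, among them multistep, cyclic, parallel and inertial methods with parameters in suitable ranges. Their order of convergence, measured from the worst starting point in a ball centered at a solution, depends only on the relative weights of the mappings. A change of weights can alter it by any factor up to two, and by no more. For a single mapping, no scheme of bounded depth built from the mapping and convex combinations has a higher order than Krasnoselskii's iteration, however its coefficients are chosen.

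## 1. Introduction and Preliminary Results

The same mappings can be assembled into an algorithm in many ways. They can be applied one after another, or evaluated at one point and averaged, and inner steps or inertia can be added. We ask whether such choices change the speed of convergence on a given problem.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $S,T:C\to C$ be nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and let $f:C\to C$ be a contraction with coefficient $\rho<1$. The hierarchical fixed point problem is to find

$$x^*\in \mathrm{Fix}(T)\ \text{ with }\ \langle (I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in \mathrm{Fix}(T).\tag{1.1}$$

If its solution set $\Omega$ is nonempty, $\tilde x$ denotes the unique point with $\tilde x=P_\Omega f(\tilde x)$.

Maingé and Moudafi [2] proposed the parallel algorithm

$$w_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)\big(\beta_nSw_n+(1-\beta_n)Tw_n\big).\tag{1.2}$$

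Their hypotheses include an error bound $\|x-Tx\|\ge c\operatorname{dist}(x,\mathrm{Fix}(T))^\theta$ and the coupling $\beta_n^{1+1/\theta}=o(\alpha_n)$. Later, Cianciaruso, Marino, Muglia and Yao [1] introduced the two-step algorithm

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Ty_n,\qquad y_n=\beta_nSx_n+(1-\beta_n)x_n.\tag{1.3}$$

They gave examples in favor of each method and suggested that the two rates cannot be compared [1, Remark 2.9].

Comparisons of Mann, Ishikawa and multistep iterations are known for mappings of contractive or strongly pseudocontractive type [3–5]. For nonexpansive mappings, rates are usually derived from error bounds [6], which are also necessary for linear convergence [7]. Error bounds do not determine sublinear rates, however (Remark 3.9). Recent work on hierarchical problems bounds the residuals of particular algorithms (see, e.g., [8]), and the limitations of stationary methods in [9] concern the worst problem of a class. Closest to our approach is the theory of almost-orbits of Passty [10] and Güler [11], surveyed in [12], which transfers convergence between an evolution equation and its discretizations.

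We prove three kinds of results.

- Let $\alpha_n=n^{-\xi}$ and $\beta_n=n^{-\gamma}$ with $\xi+\gamma\le1$. If $\xi<3\gamma$ and one of (1.2), (1.3) is bounded, they have the same cluster points, and the same rate up to an explicit optimal exponent. If $\xi\ge3\gamma$, either one may converge to $\tilde x$ while the other does not (Theorems 2.2 and 2.4).
- For common fixed points, all dissipative methods (Definition 3.1) with the same weights have the same order of uniform convergence on balls centered at a solution. For different weights we find all possible pairs of finite positive orders (Theorems 3.5 and 3.7).
- For one mapping, Krasnoselskii's iteration has the best such order among schemes of bounded depth, even if their coefficients are tuned to the problem (Theorem 3.8).

We borrow the two-index comparison of sequences from Kobayashi [13], the idea of restarting one method along another from [10], and a discrete form of Chernoff's estimate (see [12]).

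Below, $K$ and $c$ are positive constants whose values may change.

**Lemma 1.1.** *Let $W:C\to C$ be nonexpansive and $B=I-W$. For $x,y\in C$ and $v\in H$:*

(a) $\|Bx-By\|^2\le2\langle Bx-By,x-y\rangle$;

(b) $\langle Bx-By,v-y\rangle\ge-\frac12\|v-x\|^2$;

(c) $\langle (I-f)x-(I-f)y,x-y\rangle\ge(1-\rho)\|x-y\|^2$.

*Proof.* Parts (a) and (c) are standard. By (a), the left side of (b) is at least $\frac12\|Bx-By\|^2-\|Bx-By\|\|v-x\|$. □

The next lemma is a form of Chung's lemma [14].

**Lemma 1.2.** *Let $0<\xi<1$ and $b\in\mathbb R$. If $a_n\ge0$ and $a_{n+1}\le(1-cn^{-\xi})a_n+Kn^{-\xi-b}$ for large $n$, then $a_n=O(n^{-b})$. The same holds for a locally Lipschitz $a(t)\ge0$ with $a'\le-ct^{-\xi}a+Kt^{-\xi-b}$ for almost all large $t$.*

*Proof.* Since $1/n=o(n^{-\xi})$, every sufficiently large multiple of $n^{-b}$ satisfies the reverse inequality beyond a fixed index. Compare $a_n$ with it. The continuous case is identical. □

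**Lemma 1.3.** *Let $(e_n)$ be nonnegative and nonincreasing, with $e_0\le R$. Suppose that for some $\varepsilon\in(0,R)$ and some integer $M\ge1$,*

$$e_{n+M}\le\varepsilon+K_0\,e_n^{1/2}\,(e_n^2-e_{n+M}^2)^{1/4},\quad\forall n\ge0.\tag{1.4}$$

*Then $e_n\le2\varepsilon$ for $n\ge JM\lceil\log_2(R/\varepsilon)\rceil$, where $J$ depends only on $K_0$. If (1.4) holds for every $\varepsilon\in(0,R)$ with $M=M(\varepsilon)\le K_1\varepsilon^{-1/s}$, then $e_n\le Kn^{-s}$, where $K$ depends only on $K_0,K_1,R,s$.*

*Proof.* Choose $\vartheta\in(0,1)$ with $K_0(1-\vartheta^2)^{1/4}\le\vartheta/2$. If $e_{n+M}>\vartheta e_n$, the last term of (1.4) is at most $e_{n+M}/2$. Hence $e_{n+M}\le\max\{\vartheta e_n,2\varepsilon\}$ in all cases. Taking an integer $J$ with $\vartheta^J\le1/2$, we get

$$e_{n+JM}\le\max\{e_n/2,\,2\varepsilon\},$$

which gives the first claim. Using it successively with $\varepsilon=2^{-i-1}R$, we find $e_n\le2^{-j}R$ for $n\ge J\sum_{i=1}^jM(2^{-i-1}R)$. This sum is $O(2^{j/s})$. □

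## 2. Comparison of the Two-Step and the Parallel Algorithm

Let $(w_n)$ and $(x_n)$ be generated by (1.2) and (1.3) from arbitrary starting points. We use the following hypotheses:

(H1) $\alpha_n=n^{-\xi}$ and $\beta_n=n^{-\gamma}$ for $n\ge2$, where $\xi,\gamma>0$ and $\xi+\gamma\le1$;

(H2) $\xi<3\gamma$;

(H3) at least one of $(x_n)$, $(w_n)$ is bounded.

Hypothesis (H1) is the choice made in [1, Remark 2.7], and it gives $1/n\le\alpha_n\beta_n$. Put $A=I-S$, $B=I-T$, $G=I-f$, and

$$\eta_n=\beta_n(\alpha_n+\beta_n),\qquad \sigma=\min\Big\{\gamma,\frac{3\gamma-\xi}2\Big\},\qquad\varphi(t)=(t^\gamma+1)^{1/\gamma}.$$

**Proposition 2.1.** *Assume (H1).*

(1) *Two sequences that both satisfy (1.2), or both satisfy (1.3), from some index on differ by $O(n^{-b})$ for every $b$.*

(2) *If $C$ is bounded, then $\|x_{n+1}-x_n\|+\|w_{n+1}-w_n\|=O(\eta_n)$.*

*Proof.* The $n$th step of either algorithm is a mapping with Lipschitz constant $1-(1-\rho)\alpha_n$, so Lemma 1.2 gives (1). If $C$ is bounded, two consecutive such mappings differ uniformly by at most $K(\alpha_n+\beta_n)/n\le K\alpha_n\eta_n$. Thus

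$$\|x_{n+1}-x_n\|\le(1-(1-\rho)\alpha_n)\|x_n-x_{n-1}\|+K\alpha_n\eta_n,$$

and likewise for $(w_n)$. Lemma 1.2 gives (2). □

**Theorem 2.2.** *Assume (H1)–(H3). Then*

$$\|x_{\lfloor t\rfloor}-w_{\lfloor\varphi(t)\rfloor}\|=O(t^{-\sigma})\quad\text{as }t\to\infty.\tag{2.1}$$

*In particular, the two sequences have the same weak and strong cluster points, and one converges strongly if and only if the other does. For $x^*\in C$ and $0<s\le\sigma$,*

$$\|x_n-x^*\|=O(n^{-s})\iff\|w_n-x^*\|=O(n^{-s}).$$

*Proof.* Both indices in (2.1) run through all large integers, and $\varphi(t)/t\to1$. So it suffices to prove (2.1).

Suppose first that $C$ is bounded. For large $t$ put $n=\lfloor t\rfloor$ and $k=\lfloor\varphi(t)\rfloor$. Write $\alpha,\beta,\eta$ for $\alpha_n,\beta_n,\eta_n$, and let $\zeta=\alpha\beta+\beta^3$. Note that $\beta\eta\le\zeta\le\eta$ and $\beta/n\le\zeta$.

By (1.3), $x_{n+1}-x_n=-\alpha Gx_n-(1-\alpha)(By_n+\beta Ax_n)$. Since $y_n=x_n-\beta_nAx_n$, the increments of $(y_n)$ and $(x_n)$ differ by $O(\beta\eta+\beta/n)$. Also $\|Gx_n-Gy_n\|=O(\beta)$. Therefore

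$$y_{n+1}-y_n=-\alpha Gy_n-(1-\alpha)(By_n+\beta Ax_n)+O(\zeta).\tag{2.2}$$

By (1.2),

$$w_{k+1}-w_k=-\alpha_kGw_k-(1-\alpha_k)(1-\beta_k)\Big(Bw_k+\frac{\beta_k}{1-\beta_k}Aw_k\Big).\tag{2.3}$$

The definition of $\varphi$ gives $k^\gamma-1=n^\gamma+O(n^{\gamma-1})$, so $\beta_k/(1-\beta_k)=\beta+O(\beta/n)$. Moreover, each of the numbers

$$\varphi'(t),\qquad\frac{\alpha_k}{\alpha},\qquad\lambda=\frac{1-\alpha}{(1-\alpha_k)(1-\beta_k)}$$

equals $1+O(\beta)$. Multiply (2.3) by $\lambda$. By Proposition 2.1, replacing $\lambda$ with $\varphi'(t)$ on the left side causes an error $O(\beta\eta)$. Hence

$$\varphi'(t)(w_{k+1}-w_k)=-\alpha Gw_k-(1-\alpha)(Bw_k+\beta Aw_k)+O(\zeta).\tag{2.4}$$

Let $y(\cdot)$ and $w(\cdot)$ be the piecewise linear interpolants. Put $\Delta(t)=y(t)-w(\varphi(t))$ and $\delta=y_n-w_k$. For almost every $t$, the derivative $\Delta'$ is the difference of (2.2) and (2.4). Both $\|\Delta'\|$ and $\|\Delta-\delta\|$ are $O(\eta)$.

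The operators $B$ and $G$ are evaluated at the two endpoints of $\delta$, so Lemma 1.1(a),(c) applies to them. For $A$ we use Lemma 1.1(b):

$$\beta\langle Ax_n-Aw_k,\delta\rangle\ge-\tfrac\beta2\|y_n-x_n\|^2\ge-K\beta^3.$$

Since $\delta$ is bounded, it follows that

$$\langle\Delta',\delta\rangle\le-(1-\rho)\alpha\|\delta\|^2+K\alpha\beta\|\delta\|+K\beta^3\le-\tfrac{1-\rho}2\alpha\|\delta\|^2+K(\alpha\beta^2+\beta^3).$$

As $\eta^2\le2(\alpha\beta^2+\beta^3)$, we may replace $\delta$ with $\Delta$ after changing the constants:

$$\frac{d}{dt}\|\Delta\|^2\le-ct^{-\xi}\|\Delta\|^2+Kt^{-\xi-2\sigma}.$$

Lemma 1.2 gives $\|\Delta(t)\|=O(t^{-\sigma})$. Since $\|x_n-y_n\|=O(\beta)$, this proves (2.1).

Now let $C$ be arbitrary, and let $C_0$ be the set of points of $C$ within distance $1$ of the bounded sequence. Intersect $C$ with a large closed ball centered at a fixed point of $T$, obtaining a $T$-invariant set $C_1\supset C_0\cup S(C_0)\cup f(C_0)$. Consider the problem on $C_1$ with data $T$, $P_{C_1}S$, $P_{C_1}f$.

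A step of either algorithm from a point of $C_0$ is unchanged, so the bounded sequence is also a trajectory for the new problem. Run the other algorithm on the new problem. By the first part and $\sigma>0$, it eventually stays in $C_0$, and from then on it obeys the original recursion. Proposition 2.1(1) completes the proof. □

**Corollary 2.3.** *Let $T$ be the metric projection onto a closed convex subset of $C$, and let $\Omega\ne\emptyset$. If (H1) holds with $\gamma<\xi<3\gamma$, then $w_n\to\tilde x$.*

*Proof.* Here $T(\tilde x-\beta_nA\tilde x)=\tilde x$, so $\|Ty_n-\tilde x\|\le\|x_n-\tilde x\|$. Hence $(x_n)$ is bounded and

$$\|x_{n+1}-\tilde x\|^2\le(1-(1-\rho)\alpha_n)\|x_n-\tilde x\|^2+2\alpha_n\langle f(\tilde x)-\tilde x,x_{n+1}-\tilde x\rangle.$$

Under (H1) with $\gamma<\xi$, the weak cluster points of a bounded sequence (1.3) lie in $\Omega$ [1, Proposition 2.6]. So the inner product has upper limit at most $0$. Since $\sum\alpha_n=\infty$, we get $x_n\to\tilde x$, and Theorem 2.2 applies. □

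For projections, the coupling condition of [2] requires $\xi<2\gamma$. We now show that Theorem 2.2 cannot be improved, in favor of either algorithm.

**Theorem 2.4.** *Assume (H1) with $\gamma<\xi$, and choose either of the algorithms (1.2), (1.3). There is a problem in $\mathbb R^2$ such that, from all starting points, the chosen algorithm converges to $\tilde x$ with error $O(n^{-\gamma})$, while the other one*

(1) *has distance from $\tilde x$ of exact order $n^{-(3\gamma-\xi)/2}$ if $\xi\le3\gamma$;*

(2) *is unbounded if $\xi>3\gamma$.*

*Proof.* Let $\nu=\min\{2,(\xi+\gamma)/(2\gamma)\}\in(1,2]$. Take $C=\mathbb R^2$, $f=0$ and

$$T(a,d)=(a,-|d|),\qquad S_\pm=I-P_{Q_\pm}+(0,1),\qquad Q_\pm=\{(p,\pm q):q\ge0,\ p\le-q^\nu\}.$$

These mappings are nonexpansive. For both signs $0\in\Omega$, so $\tilde x=0$. For $a,d\ge0$, the normal vectors of $Q_\pm$ show that

$$P_{Q_\pm}(a,\mp d)=0,\qquad P_{Q_\pm}(a,\pm d)=(-q^\nu,\pm q),$$

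where $q\in[0,d]$ solves

$$d=q+\nu q^{\nu-1}(a+q^\nu).\tag{2.5}$$

By Proposition 2.1(1) we may start at $0$, at an index beyond which $\alpha_n,\beta_n\le1/2$. Write the iterates as $(a_n,d_n)$ for (1.2) and as $(a_n,-d_n)$ for (1.3). Call (1.2) with $S_+$, and (1.3) with $S_-$, the *active* cases. In these let $q_n$ solve (2.5) at $(a_n,d_n)$. In the other two cases let $q_n=0$.

If $a_n\ge0$ and $0\le d_n\le\beta_n$, direct substitution gives

$$a_{n+1}=(1-\alpha_n)(a_n+\beta_nq_n^\nu),\qquad d_{n+1}=(1-\alpha_n)(\beta_n-d_n+b_n),\tag{2.6}$$

with $b_n=\beta_n(2d_n-q_n)$ for (1.2) and $b_n=\beta_nq_n$ for (1.3). In both cases $0\le b_n\le d_n$. Since $(1-\alpha_n)\beta_n\le\beta_{n+1}$, induction yields

$$a_n\ge0,\qquad0\le d_n\le\beta_n,\qquad d_n+d_{n+1}\ge\beta_n/2.\tag{2.7}$$

In the inactive cases $a_n=0$, so the error is at most $\beta_n$.

Consider an active case. If $\xi\le3\gamma$, then $\beta_n^{1+\nu}/\alpha_n=\beta_n^{2-\nu}=n^{-(3\gamma-\xi)/2}$, and (2.6) and Lemma 1.2 give $a_n=O(\beta_n^{2-\nu})$. If $\xi>3\gamma$, suppose for contradiction that $(a_n)$ is bounded. Then the same estimate holds, since $\nu=2$.

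Now (2.5) and $q_n\le\beta_n$ give $d_n\le Kq_n^{\nu-1}\beta_n^{2-\nu}$. By (2.7), at least one of any two consecutive indices $j$ therefore has $q_j\ge c\beta_j$. Unroll the first recursion of (2.6) over the last $\lfloor n^\xi\rfloor=o(n)$ steps. The products of the factors $1-\alpha_j$ over these steps are bounded below, so

$$a_n\ge c\,\beta_n^{1+\nu}/\alpha_n\quad\text{for large }n.$$

This proves (1). For $\xi>3\gamma$ the right side tends to infinity, which is the contradiction needed for (2). □

*Remark 2.5.* For $\xi\le\gamma$ the exponent $\sigma=\gamma$ is also optimal. On $\mathbb R$, the data $T=f=0$, $S\equiv1$ give $x_{n+1}=0$ and $w_{n+1}=(1-\alpha_n)\beta_n$.

*Remark 2.6.* The examples of [1] have $\xi=1/4$ and $\gamma=1/6$, so $\sigma=1/8$. In them $f$, $S$ and $T$ all fix the solution, and by Proposition 2.1(1) both errors decay faster than any power. The differences observed there lie below the scale of (2.1).

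## 3. Comparison of General Algorithms for Common Fixed Points

If $S$ and $T$ have a common fixed point, Lemma 1.1(a) shows that $\Omega=\mathrm{Fix}(S)\cap\mathrm{Fix}(T)$. For such problems we can compare a much larger class of algorithms, now without a viscosity term.

Let $T_1,\dots,T_m:C\to C$ be nonexpansive with $F=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. Put $B_i=I-T_i$ and $\operatorname{res}(x)=\max_i\|B_ix\|$. By *weights* we mean numbers $\omega_i>0$ with $\sum_i\omega_i=1$.

**Definition 3.1.** A sequence $(x_n)_{n\ge0}$ in $C$ is *dissipative* with weights $\omega$ and constant $L\ge1$ if there are $h_n\in[1/L,L]$, numbers $r_n,q_n\ge0$, and finitely supported probability measures $\mu_{n,i}$ on $C$ such that:

(D1) $q_0=0$ and $q_{n+1}\le Lr_n^2$, and every $u$ in the support of $\mu_{n,i}$ satisfies $\|u-x_n\|\le r_n$ and $\|B_iu\|\le r_n$;

(D2) for every $z\in H$,

$$\|x_{n+1}-z\|^2+q_{n+1}+\frac{r_n^2}L\le\|x_n-z\|^2+q_n+h_n\sum_i\omega_i\int\big(\|T_iu-z\|^2-\|u-z\|^2\big)\,d\mu_{n,i}(u).$$

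A *dissipative method* is a family of such sequences, with common $\omega$ and $L$, containing at least one sequence starting at each point of $C$.

The measure $\mu_{n,i}$ records where $T_i$ is evaluated, and $q_n$ accounts for memory. Condition (D2) is the energy inequality of the usual convergence proofs, before nonexpansiveness is used.

To give examples, define *expressions* recursively. The identity has depth $0$. If $V,V'$ have depth at most $\ell$, then $T_iV$ and $(1-t)V+tV'$, $t\in[0,1]$, have depth at most $\ell+1$.

**Proposition 3.2.** *The following methods are dissipative.*

(a) *For $m=1$, the method $x_{n+1}=W_nx_n$, where the $W_n$ have bounded depth, have all coefficients in a fixed compact subset of $(0,1)$, and contain a subexpression $(1-t)I+tT_1$. This includes the Mann, Ishikawa, Noor and S-iterations with such coefficients.*

(b) *The cyclic method, whose step is the product of the mappings $I-\lambda_iB_i$, $0<\lambda_i<1$, in an order that may change from step to step.*

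(c) *The parallel method $x_{n+1}=x_n-\sum_i\lambda_iB_ix_n$, with $\lambda_i>0$ and $\sum_i\lambda_i<1$.*

(d) *For $m=1$ and $C=H$, the inertial method*

$$u_n=v_n+\theta(v_n-v_{n-1}),\qquad v_{n+1}=u_n-\lambda B_1u_n,\qquad v_{-1}=v_0,$$

*written in the variable $x_n=(v_n-\theta v_{n-1})/(1-\theta)$, where $0\le\theta<1$ and $0<\lambda(1-\theta+2\theta^2)<(1-\theta)^2$.*

*In (b) and (c) the weights are proportional to $(\lambda_i)$.*

The condition in (d) is the known convergence condition for constant parameters [15].

*Proof.* For an expression $W$ and a point $x$, define $\Gamma_I=0$, $\Gamma_{T_iV}=\Gamma_V$ and

$$\Gamma_{(1-t)V+tV'}=(1-t)\Gamma_V+t\Gamma_{V'}+t(1-t)\|Vx-V'x\|^2.$$

By induction,

$$\|Wx-z\|^2+\Gamma_W=\|x-z\|^2+\sum_i\int\big(\|T_iu-z\|^2-\|u-z\|^2\big)\,d\pi_i(u).$$

Here passing from $V$ to $T_iV$ adds a unit mass at $Vx$ to $\pi_i$, and a convex combination mixes the measures. If the depth is at most $\ell$, each support point satisfies $\|u-x\|\le\ell\operatorname{res}(x)$, because $\|T_iVx-x\|\le\|Vx-x\|+\operatorname{res}(x)$. So we may take $q_n=0$ and $r_n=(2\ell+1)\operatorname{res}(x_n)$, provided the masses are as required and $\Gamma_W\ge c\operatorname{res}(x)^2$.

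In (a), the distinguished subexpression gives this bound and a positive lower bound for the mass, which is at most $\ell$. In (b) and (c), $\pi_i$ has mass $\lambda_i$. In (b), $\Gamma_W=\sum_i\lambda_i(1-\lambda_i)\|B_iu_i\|^2$, where $u_i$ is the point at which $T_i$ is evaluated, and $\operatorname{res}(x)\le3\sum_i\|B_iu_i\|$. In (c), write $W=\sum_i\omega_i((1-t)I+tT_i)$ with $t=\sum_i\lambda_i$. Then $\Gamma_W\ge t(1-t)\sum_i\omega_i\|B_ix\|^2$.

For (d), put $h=\lambda/(1-\theta)$, $b=\theta^2/(1-\theta)$, $g_n=B_1u_n$ and $d_n=v_n-v_{n-1}$. Then

$$x_{n+1}=x_n-hg_n,\qquad x_n-u_n=bd_n,\qquad\|d_{n+1}\|^2\le\theta\|d_n\|^2+(1-\theta)h^2\|g_n\|^2.$$

The hypothesis says that $h(1+2b)<1$. Choose $b'>b$ with $h(1+b+b')<1$, and let $q_n=b'\|d_n\|^2/(1-\theta)$. Then

$$\begin{aligned}&\|x_{n+1}-z\|^2-\|x_n-z\|^2-h\big(\|T_1u_n-z\|^2-\|u_n-z\|^2\big)+q_{n+1}-q_n\\&\quad=(h^2-h)\|g_n\|^2-2hb\langle g_n,d_n\rangle+q_{n+1}-q_n\\&\quad\le-h\big(1-h(1+b+b')\big)\|g_n\|^2-(b'-b)\|d_n\|^2.\end{aligned}$$

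So (D1) and (D2) hold with $r_n=\|g_n\|+(1+b)\|d_n\|$. □

For a dissipative sequence put $e_n=(\operatorname{dist}(x_n,F)^2+q_n)^{1/2}$.

**Proposition 3.3.** *A dissipative sequence converges weakly to a point $x_\infty\in F$, and $\|x_n-p\|\le\|x_0-p\|$ for $p\in F$. Moreover,*

$$e_{n+1}^2+r_n^2/L\le e_n^2,\qquad\operatorname{res}(x_n)\le3r_n,\qquad\|x_n-x_\infty\|\le2e_n,\tag{3.1}$$

$$x_{n+1}=x_n-h_ng_n,\qquad g_n:=\sum_i\omega_i\int B_iu\,d\mu_{n,i}(u),\qquad\|g_n\|\le r_n.\tag{3.2}$$

*Proof.* The difference of the two sides of (D2) is affine in $z$ and has constant sign. Its linear part therefore vanishes, which gives (3.2).

For $z=p\in F$ the integrals are nonpositive, so $\|x_n-p\|^2+q_n$ decreases by at least $r_n^2/L$ at each step. This gives the bound on $\|x_n-p\|$ and, with $p=P_Fx_n$, the first inequality of (3.1). The second follows from (D1).

Thus $r_n$, $q_n$ and $\operatorname{res}(x_n)$ tend to $0$, and $\|x_n-p\|$ converges for each $p\in F$. Demiclosedness and Opial's lemma give weak convergence to a point of $F$. Finally, all $x_k$ with $k\ge n$ lie within $e_n$ of $P_Fx_n$, and hence so does $x_\infty$. □

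The next estimate is the main step. Its right side is small whenever the first sequence makes little progress, whatever progress the second one makes.

**Proposition 3.4.** *Let $(x_j)$ and $(x'_k)$ be dissipative with the same weights and constant $L$, and let $x'_0=x_n$. For every integer $M\ge1$ there is $k\ge M/L^2-1$ such that*

$$\|x_{n+M}-x'_k\|^2\le K\,e_n\,(e_n^2-e_{n+M}^2)^{1/2},\tag{3.3}$$

*where $K$ depends only on $L$.*

*Proof.* Primes denote the data of the second sequence. For $j\ge n$ and $k\ge0$ put $\Phi_{j,k}=\|x_j-x'_k\|^2+q'_k$. By (3.2),

$$\frac{\Phi_{j+1,k}-\Phi_{j,k}}{h_j}\le-2\langle g_j,x_j-x'_k\rangle+Lr_j^2.\tag{3.4}$$

Let $u$ and $v$ belong to the supports of $\mu_{j,i}$ and $\mu'_{k,i}$. Lemma 1.1(a) for the pair $u,v$, followed by (D1), gives

$$\begin{aligned}\|T_iv-x_j\|^2-\|v-x_j\|^2&=\|B_iv\|^2-2\langle B_iv,v-x_j\rangle\\&\le2\langle B_iv,B_iu+x_j-u\rangle+2\langle B_iu,u-v\rangle\\&\le2\langle B_iu,x_j-x'_k\rangle+2r_j^2+6r_jr'_k.\end{aligned}$$

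Average over $u$, $v$ and $i$, and apply (D2) to the second sequence with $z=x_j$. Because the weights agree,

$$\frac{\Phi_{j,k+1}-\Phi_{j,k}}{h'_k}\le2\langle g_j,x_j-x'_k\rangle+2r_j^2+6r_jr'_k.\tag{3.5}$$

Also, by (3.2),

$$|\Phi_{j+1,k+1}-\Phi_{j+1,k}-\Phi_{j,k+1}+\Phi_{j,k}|\le2h_jh'_kr_jr'_k.\tag{3.6}$$

Let $t_j=\sum_{n\le l<j}h_l$ and $t'_k=\sum_{l<k}h'_l$. Set $\Phi(t_j,t'_k)=\Phi_{j,k}$ and interpolate bilinearly on each cell. The inner products in (3.4) and (3.5) cancel. Together with (3.6), this shows that

$$\frac d{dt}\Phi(t,t)\le(L+2)r_j^2+(4L+6)r_jr'_k\quad\text{for }t\in(t_j,t_{j+1})\cap(t'_k,t'_{k+1}).$$

By (3.1) and $q'_0=0$,

$$\sum_{n\le j<n+M}h_jr_j^2\le L^2(e_n^2-e_{n+M}^2),\qquad\sum_kh'_k(r'_k)^2\le L^2e_n^2.$$

Integrate from $\Phi(0,0)=0$ and use the Cauchy–Schwarz inequality. This bounds $\Phi(t_{n+M},t_{n+M})$ by the right side of (3.3). That value is a convex combination of $\Phi_{n+M,k}$ and $\Phi_{n+M,k+1}$, where $t'_k\le t_{n+M}<t'_{k+1}$. So one of these two indices satisfies (3.3). Finally, $(k+1)L>t_{n+M}\ge M/L$. □

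Fix $p_0\in F$ and $R>0$, and let $D=\{x\in C:\|x-p_0\|\le R\}$. For a dissipative method $\mathcal U$ put

$$E_{\mathcal U}(n)=\sup\{\|x_k-x_\infty\|:\ k\ge n,\ (x_k)\in\mathcal U,\ x_0\in D\}.$$

Let $N_{\mathcal U}(\varepsilon)$ be the least $n\ge1$ with $E_{\mathcal U}(n)\le\varepsilon$, or $\infty$ if there is none. The *order* of $\mathcal U$ is the supremum of the $s\ge0$ for which $E_{\mathcal U}(n)=O(n^{-s})$. All these quantities refer to the given mappings.

**Theorem 3.5.** *Let $\mathcal U$ and $\mathcal V$ be dissipative methods with constant $L$. Put $\kappa=1$ if their weights agree and $\kappa=2$ otherwise. Then*

$$N_{\mathcal U}(4\varepsilon)\le K\,N_{\mathcal V}(\varepsilon)^\kappa\,\lceil\log_2(R/\varepsilon)\rceil,\quad0<\varepsilon<R,\tag{3.7}$$

*where $K$ depends only on $L$. Moreover, for every $s>0$,*

$$E_{\mathcal V}(n)=O(n^{-s})\implies E_{\mathcal U}(n)=O(n^{-s/\kappa}).$$

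*In particular, methods with the same weights have the same order on every problem.*

*Proof.* Let $(x_n)\in\mathcal U$ start in $D$, so that it stays in $D$. Suppose that $N=N_{\mathcal V}(\varepsilon)$ is finite. By Lemma 1.3 and (3.1), it suffices to prove (1.4) with $M\le KN^\kappa$ and with $K,K_0$ depending only on $L$. We will use

$$(e_n^2-e_{n+M}^2)^{1/2}\le e_n^{1/2}(e_n^2-e_{n+M}^2)^{1/4}.$$

Suppose the weights agree. Take $M=\lceil L^2(N+1)\rceil$ and a sequence $(x'_k)\in\mathcal V$ starting at $x_n$. The index $k$ of Proposition 3.4 is at least $N$, so

$$e_{n+M}\le\varepsilon+\|x_{n+M}-x'_k\|+\sqrt{q_{n+M}}.$$

Since $q_{n+M}\le L^2(e_n^2-e_{n+M}^2)$, inequality (1.4) follows from (3.3).

For arbitrary weights, let $x\in D$ and $r=\operatorname{res}(x)$, and let $(x'_k)\in\mathcal V$ start at $x$. Put $\Psi_k=\|x'_k-x\|^2+q'_k$. Since $\|T_iv-x\|\le\|v-x\|+r$, condition (D2) with $z=x$ gives

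$$\Psi_{k+1}\le\Psi_k-\frac{(r'_k)^2}L+L\big(2r\sqrt{\Psi_k}+2rr'_k+r^2\big)\le\big(\sqrt{\Psi_k}+2L^2r\big)^2.$$

Hence $\operatorname{dist}(x,F)\le\varepsilon+2L^2N\operatorname{res}(x)$ on $D$. Applying this at $x_j$, we obtain

$$e_{j+1}\le\operatorname{dist}(x_j,F)+\|x_{j+1}-x_j\|+\sqrt{q_{j+1}}\le\varepsilon+KNr_j.$$

Take $M=N^2$. By (3.1), some $j\in[n,n+M)$ has $N^2r_j^2\le L(e_n^2-e_{n+M}^2)$. As $e_{n+M}\le e_{j+1}$, inequality (1.4) follows again. □

**Corollary 3.6.** *For one mapping $T$, the methods in Proposition 3.2(a),(d) have the same order as Krasnoselskii's iteration $x_{n+1}=(x_n+Tx_n)/2$. For several mappings, the cyclic and parallel methods with proportional parameters have the same order.*

*Proof.* Apply Proposition 3.2 and Theorem 3.5. In (d), the relation $v_n=\theta v_{n-1}+(1-\theta)x_n$ shows that $(v_n)$ and $(x_n)$ have the same order. □

The second assertion covers cyclic and equally averaged projections onto intersecting closed convex sets. It also covers (1.3) and (1.2) when $\alpha_n=0$, $T$ is averaged, $\mathrm{Fix}(S)\cap\mathrm{Fix}(T)\neq\emptyset$, and their parameters are the constants $\beta\in(0,1)$ and $\beta/(1+\beta)$, respectively.

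For different weights, every ratio of orders allowed by Theorem 3.5 occurs.

**Theorem 3.7.** *Let $\omega\ne\omega'$ be weights, and let $0<s\le s'\le2s$. There are linear nonexpansive self-mappings $T_1,\dots,T_m$ of a compact convex set $C=D\subset\ell^2$ for which every dissipative method with weights $\omega$ has order $s$, and every one with weights $\omega'$ has order $s'$.*

*Proof.* Since $\omega,\omega'$ are linearly independent, there are $c_i\in[-1,1]$ with $\sum_i\omega_ic_i=0$ and $\bar c:=\sum_i\omega'_ic_i\ne0$. Put $b=s'/s\in[1,2]$ and $\delta_k=2^{-k/s'}$. Let $H=\bigoplus_{k\ge k_0}\mathbb R^2$, with $k_0\ge1$ large, and $C=\{(z_k):\|z_k\|\le2^{-k}\}$. Define $B_i$ on the $k$th block by

$$B_i=\tfrac19\big(\delta_k^bI+\delta_kP+c_i\delta_kJ\big),\qquad P=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

On this block $\|B_iz\|^2\le\delta_k^2\|z\|^2/9\le\langle B_iz,z\rangle$. So $T_i=I-B_i$ is nonexpansive and preserves $C$, and $F=\{0\}$.

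By Theorem 3.5 it suffices to examine the parallel methods $U=I-\frac12\sum_i\omega_iB_i$ and $U'=I-\frac12\sum_i\omega'_iB_i$. The block $U_k$ is diagonal, and $\|U_k^n\|=(1-2^{-k/s}/18)^n$.

The block $U'_k$ equals $I-\frac1{18}(\delta_k^bI+\delta_k(P+\bar cJ))$. The matrix $P+\bar cJ$ has trace $1$ and determinant $\bar c^2>0$, so its eigenvalues have positive real parts. It is therefore strongly monotone for some inner product on $\mathbb R^2$. In the corresponding norm, $U'_k$ has norm at most $1-c\delta_k$ if $k_0$ is large. Hence

$$(1-\delta_k/6)^n\le\|(U'_k)^n\|\le K(1-c\delta_k)^n.$$

Consequently $\sup_{x\in C}\|U^nx\|^2=\sum_k4^{-k}\|U_k^n\|^2$ has exact order $n^{-2s}$, and the corresponding sum for $U'$ has exact order $n^{-2s'}$. □

For one mapping $T$, the competing scheme need not be dissipative. Let $N_\ell(\varepsilon)$ be the least $k\ge1$ such that, for each $x\in D$, there are expressions $W_1,\dots,W_k$ of depth at most $\ell$ with

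$$\operatorname{dist}(W_k\cdots W_1x,\mathrm{Fix}(T))\le\varepsilon,$$

or $\infty$ if there is none. The expressions and their coefficients in $[0,1]$ may depend arbitrarily on $T$, $x$ and $\varepsilon$.

**Theorem 3.8.** *Let $\mathcal K$ be Krasnoselskii's iteration and let $\ell\ge1$. Then*

$$N_{\mathcal K}(4\varepsilon)\le K\,N_\ell(\varepsilon)\,\lceil\log_2(R/\varepsilon)\rceil,\quad0<\varepsilon<R,$$

*where $K$ depends only on $\ell$. If $N_\ell(\varepsilon)=O(\varepsilon^{-1/s})$, then $E_{\mathcal K}(n)=O(n^{-s})$.*

*Proof.* Attach to each expression $W$ a random integer $X_W$, with $X_I=0$ and $X_{TV}=X_V+1$, and with convex combinations mixing the laws. We claim that

$$\|Wx-T^jx\|\le\operatorname{res}(x)\,\mathbb E|X_W-j|,\quad j\ge0.\tag{3.8}$$

This holds for $I$ and is preserved by convex combinations. For $W=TV$, use $\|TVx-T^jx\|\le\|Vx-T^{j-1}x\|$ if $j\ge1$, and $\|TVx-x\|\le\|Vx-x\|+\operatorname{res}(x)$ if $j=0$.

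A composition of expressions is an expression, and its law is the convolution of their laws. So for $W=W_k\cdots W_1$ as above, $X_W$ has mean at most $\ell k$ and variance at most $\ell^2k$. Let $j=\lfloor\mathbb EX_W\rfloor$ and $U=(I+T)/2$. The variable attached to $U^{2j}$ has mean $j$ and variance $j/2$. Two applications of (3.8) give

$$\|Wx-U^{2j}x\|\le3\ell\sqrt k\,\operatorname{res}(x).\tag{3.9}$$

Let $x_n=U^nx_0$ with $x_0\in D$, and suppose that $k=N_\ell(\varepsilon)$ is finite. The residuals $\operatorname{res}(x_n)=2\|x_{n+1}-x_n\|$ are nonincreasing, and $e_{n+1}^2\le e_n^2-\operatorname{res}(x_n)^2/4$. Hence

$$k\operatorname{res}(x_{n+k})^2\le4(e_n^2-e_{n+k}^2).$$

Apply (3.9) at $x=x_{n+k}$, choosing $W$ so that $\operatorname{dist}(Wx,\mathrm{Fix}(T))\le\varepsilon$. With $M=(2\ell+1)k$ we obtain

$$e_{n+M}\le e_{n+k+2j}\le\varepsilon+6\ell\,(e_n^2-e_{n+M}^2)^{1/2}.$$

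This implies (1.4), and Lemma 1.3 applies. □

*Remark 3.9.* An error bound does not determine the order. On the set $C$ of Theorem 3.7, let $T$ act on the $k$th block either as $(1-\delta_k)I$ or as the rotation by the angle $\delta_k$. The two residual functions agree up to constant factors. The blocks of $(I+T)/2$ multiply norms by $1-\delta_k/2$ and $\cos(\delta_k/2)$, so the orders are $s'$ and $s'/2$.

*Remark 3.10.* The logarithm in (3.7) is needed. For $T=0$ on $C=H=\mathbb R$, the method $x_{n+1}=T((x_n+Tx_n)/2)$ terminates in one step, while Krasnoselskii's iteration only halves the error.

*Remark 3.11.* This section concerns the worst starting point in $D$, and it asserts nothing about a single prescribed starting point. Anchored iterations and inertial coefficients tending to one are not covered.

In summary, for dissipative methods the weights of the mappings decide the order of convergence, and the arrangement of the steps does not. For the viscosity algorithms (1.2) and (1.3) under (H1), the arrangement can decide convergence itself exactly when $\xi\ge3\gamma$.

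## References

[1] F. Cianciaruso, G. Marino, L. Muglia, and Y. Yao, "On a two-step algorithm for hierarchical fixed point problems and variational inequalities," *Journal of Inequalities and Applications*, vol. 2009, Article ID 208692, 2009.

[2] P.-E. Maingé and A. Moudafi, "Strong convergence of an iterative method for hierarchical fixed-point problems," *Pacific Journal of Optimization*, vol. 3, pp. 529–538, 2007.

[3] B. E. Rhoades and Ş. M. Şoltuz, "On the equivalence of Mann and Ishikawa iteration methods," *International Journal of Mathematics and Mathematical Sciences*, vol. 2003, no. 7, pp. 451–459, 2003.

[4] B. E. Rhoades and Ş. M. Şoltuz, "The equivalence between Mann–Ishikawa iterations and multistep iteration," *Nonlinear Analysis*, vol. 58, pp. 219–228, 2004.

[5] V. Berinde, "Picard iteration converges faster than Mann iteration for a class of quasi-contractive operators," *Fixed Point Theory and Applications*, vol. 2004, no. 2, pp. 97–105, 2004.

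[6] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in common fixed point problems," *SIAM Journal on Optimization*, vol. 27, pp. 1–33, 2017.

[7] D. R. Luke, M. Teboulle, and N. H. Thao, "Necessary conditions for linear convergence of iterated expansive, set-valued mappings," *Mathematical Programming*, vol. 180, pp. 1–31, 2020.

[8] R. I. Boţ, E. Chenchene, and D. A. Hulett, "Regularized extragradient method for structured bilevel optimization in continuous and discrete time," arXiv:2608.29181, 2026.

[9] Y. Arjevani and O. Shamir, "On the iteration complexity of oblivious first-order optimization algorithms," in *Proceedings of the 33rd International Conference on Machine Learning*, 2016.

[10] G. B. Passty, "Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing," *Houston Journal of Mathematics*, vol. 7, pp. 103–110, 1981.

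[11] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[12] J. Peypouquet and S. Sorin, "Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time," *Journal of Convex Analysis*, vol. 17, pp. 1113–1163, 2010.

[13] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[14] K. L. Chung, "On a stochastic approximation method," *Annals of Mathematical Statistics*, vol. 25, pp. 463–483, 1954.

[15] J. J. Maulén, I. Fierro, and J. Peypouquet, "Inertial Krasnoselskii-Mann iterations," *Set-Valued and Variational Analysis*, vol. 32, 2024.
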